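\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dl}{\underline{D}}
\newcommand{\Du}{\overline{D}}

\begin{document}

\title{Fundamental Limits of Federated Split Learning with Activation Dropout and Finite Server Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated split learning (FedSL) can save uplink traffic by randomly dropping activations at the split layer. Experiments suggest that a deeper server-side model compensates better for what is dropped. We determine how much compensation is possible. Suppose that $n$ activations describe a continuous $d$-dimensional target, that each is dropped with probability $p$, and that the server computes a polynomial of degree $M$, as $\log_2M$ bilinear layers do. The client-side model is arbitrary. For wide layers, the least mean squared error has three regimes, set by the traffic $\alpha=(1-p)n/d$. For $\alpha>1$ it is $\kappa^{M+o(M)}$, where $\kappa=pd/((1-p)(n-d))$. For $\alpha=1$ it is $\exp(-M^{1/2+o(1)})$. For $\alpha<1$ it is $M^{-2\alpha/(1-\alpha)+o(1)}$. The lower bounds hold at every finite width. They are matched by a scheme whose design depends on neither the data distribution nor the number of clients. For ReLU servers of linear width, we prove an exponential gap in the required depth across the same threshold $\alpha=1$.
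\end{abstract}

\section{Introduction}
Federated learning lets wireless devices train a common model without releasing their data \cite{fl}, but every device must hold the whole model. Split learning moves the later layers to an edge server \cite{sl}, and federated split learning (FedSL) lets many devices train their own layers in parallel \cite{splitfed}. The saving in computation is paid for in communication, since the activations at the split layer cross the uplink in every round.

Recently, Zhang, Ni and Wang \cite{source} proposed a lightweight FedSL scheme that drops each activation at random and rescales the survivors. They observed that shallow split layers tolerate dropout better than deep ones. They attributed this to the redundancy of wide layers and to compensation by a larger server-side model. Their convergence bound does not contain the dropout probability, so it measures neither effect.

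Several lines of work bear on this observation. The authors in \cite{mask} showed that unbiased compression of activations yields biased gradients, and the authors in \cite{kim} bounded the effect of feature sparsification on convergence. The methods in \cite{aqsgd,clapping} control the error by communicating about the same sample repeatedly. For a single transmission, dropout is well understood in two-layer linear networks \cite{mianjy}. It has also been studied for linear encoders with a decoder that inverts a matrix for each mask \cite{frames,bank}, and in the approximation theory of large networks with dropped edges \cite{manita,yao}. In coding theory, the authors in \cite{sahai} bounded the error of decoders in which each output depends on few received symbols, and the authors in \cite{sason} bounded the number of message-passing iterations for sparse-graph ensembles.

However, these results do not give the best error of a nonlinear server of limited depth that reads all the activations, when the client is free to adapt to it. This is the quantity that links the split layer to the affordable dropout rate. The main contributions are as follows:
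\begin{itemize}
\item We prove lower bounds on the loss under dropout for every client-side model and every polynomial server, with no restriction on width, weights or precision. The proof uses the rescaling by $1/(1-p)$ to turn any server into one for a link that delivers too few activations.
\item We give a scheme that matches the exponents of these bounds in all three regimes. With bilinear layers, the depth needed for loss $\varepsilon$ is asymptotically $\log_2\ln(1/\varepsilon)$ above the threshold $\alpha=1$, twice that at the threshold, and $\frac{1-\alpha}{2\alpha}\log_2(1/\varepsilon)$ below it. Above the threshold we determine it to within one layer.
\item For ReLU servers of linear width, we show that depth $O(\log\log(1/\varepsilon))$ suffices above the threshold and depth $\Omega(\log(1/\varepsilon))$ is necessary below it.
\end{itemize}

The closest earlier idea is the comparison with a worse channel in \cite{sahai}. That argument changes the measure on a small neighborhood of each output, so its cost grows with the number of symbols read. Ours changes the server, and its cost depends only on the degree. We also use the biased Fourier expansion \cite{odonnell}, in the spirit of work on low-degree estimation \cite{schramm} and on interactions under dropout \cite{lengerich}, and Warren's counting method \cite{warren}. The scheme builds on polynomial-expansion receivers \cite{muller}, dimension-reducing analog maps \cite{shannon} and digit extraction \cite{bartlett}. The ReLU construction adapts Elias's iterated codes \cite{elias}.

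\section{System Model}
Consider $K$ clients and one server. A model with $L$ layers is split after layer $L_c$, which leaves $L_s=L-L_c$ layers at the server. We draw a client uniformly and then a sample from its distribution. The sample has a \emph{target} $x\in[-1,1]^d$ that the server should output, such as a regression label, the response of a teacher model, or the feature vector needed by a fixed head. The split layer has width $n=\lfloor rd\rfloor$, where $r>0$ is its redundancy.

\subsection{FedSL with Activation Dropout}
\subsubsection{Client-Side Forward Propagation}
The client computes activations $a\in\R^n$. Any measurable, possibly randomized, map of the sample is allowed, and it may differ between clients. This includes pruned and quantized models of every depth.

\subsubsection{Activation Dropout}
Fix $p\in(0,1)$. As in \cite{source}, the server receives
\begin{equation}
\tilde a_i=\frac{\delta_i}{1-p}\,a_i,\qquad i=1,\dots,n,
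\end{equation}
where the $\delta_i$ are independent Bernoulli variables with mean $1-p$, independent of $(x,a)$. The server also knows the mask $\delta$. Define
\begin{equation}\label{params}
\alpha=(1-p)r,\qquad \omega(p)=\frac{p}{1-p},\qquad \kappa=\frac{\omega(p)}{r-1},
\end{equation}
the last for $r>1$. The \emph{traffic} $\alpha$ is the mean number of transmitted activations per target coordinate, up to rounding. For $r>1$, we have $\kappa<1$ exactly when $\alpha>1$, and $\kappa=1$ when $\alpha=1$.

\subsubsection{Server-Side Forward Propagation}
The server outputs $\hat x=g(\tilde a,\delta)\in\R^d$. It has \emph{degree $M$} if every coordinate of $g$ is a polynomial of total degree at most $M$.

A bilinear layer maps $z$ to $(W_1z+b_1)\odot(W_2z+b_2)$ \cite{glu}. A network of $L_s$ such layers with an affine output has degree $2^{L_s}$. Conversely, it can form every monomial of degree at most $2^{L_s}$ by multiplying pairs of monomials. Thus bilinear servers of depth $L_s$ and unrestricted width are exactly the servers of degree $2^{L_s}$.

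\subsubsection{Training Objective}
The population loss with dropout active is
\begin{equation}\label{loss}
D=\frac1d\,\E\|\hat x-x\|^2 .
\end{equation}
Let $D_d(M)$ be its infimum over all client-side models and all servers of degree $M\ge1$. Given a target distribution for each $d$, put
\begin{equation}
\Dl(M)=\inf_d D_d(M),\qquad \Du(M)=\limsup_{d\to\infty}D_d(M).
\end{equation}

\subsection{A Compensation Scheme}
Let $T_j$ be the Chebyshev polynomial, $T_j(\cos\theta)=\cos j\theta$, so that $T_i\circ T_j=T_{ij}$. The scheme has four steps. The first and last are used only when $\alpha\le1$.

\subsubsection{Folding}
Fix integers $u,v\ge1$ and $\mu\ge8$, and put $\beta=\pi/\mu<1/2$ and $\nu=\mu^v$. The client cuts $x$ into blocks of length $u+v$, padding the last with zeros, and folds each block into $u$ numbers.

For a block $(x_1,\dots,x_{u+v})$, set $t_{j,0}=x_j$ for $j\le u$ and $z_{1,i}=x_{u+i}$ for $i\le v$. For $j=1,\dots,u$ and $i=1,\dots,v$ in turn, let $t_{j,i}\in[-1,1]$ be the solution of $T_\mu(t_{j,i})=t_{j,i-1}$ nearest to $z_{j,i}$, taking the smaller one in a tie, and set
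\begin{equation}\label{residual}
z_{j+1,i}=(z_{j,i}-t_{j,i})/\beta .
\end{equation}
The folded block is $(t_1,\dots,t_u)$ with $t_j=t_{j,v}$.

Together, the folded blocks form $t\in[-1,1]^{d'}$, and $n/d'\to r'=r(u+v)/u$ as $d\to\infty$. Without folding, $t=x$, $d'=d$ and $r'=r$. In both cases we require $(1-p)r'>1$ and write $\kappa'=\omega(p)/(r'-1)<1$.

\subsubsection{Spreading}
Let $U\in\R^{d'\times n}$ consist of $d'$ rows of a Haar orthogonal matrix, shared by all parties and independent of the data and the mask. The activations are $a=U^{\mathsf T}t$.

\subsubsection{Compensation}
Put $H=U\operatorname{diag}(\delta)U^{\mathsf T}$ and
\begin{equation}\label{edges}
\lambda_\pm=\Big(\sqrt{(1-p)(1-1/r')}\pm\sqrt{p/r'}\Big)^2\in(0,1].
\end{equation}
For an integer $m\ge1$, define
\begin{equation}\label{cheb}
P(\lambda)=(1-\lambda)\,
\frac{T_{m-1}\big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\big)}
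{T_{m-1}\big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\big)} .
\end{equation}
Since $P(0)=1$, the function $Q(\lambda)=(1-P(\lambda))/\lambda$ is a polynomial of degree $m-1$. The server computes
\begin{equation}\label{decode}
\hat t=(1-p)\,Q(H)\,U\tilde a=t-P(H)\,t,
\end{equation}
which has degree $m$ in $(\tilde a,\delta)$.

\subsubsection{Unfolding}
The server applies to each block of $\hat t$ the map $\varphi:\R^u\to\R^{u+v}$ given by
\begin{equation}\label{unfold}
\begin{aligned}
\varphi_j(t)&=T_\nu(t_j), && j\le u,\\
\varphi_{u+i}(t)&=\sum_{j=1}^u\beta^{j-1}T_{\mu^{v-i}}(t_j), && i\le v.
\end{aligned}
\end{equation}
The whole server then has degree $m\nu$.

\begin{algorithm}[t]
\caption{Forward Pass with Dropout Compensation}
\For{each client and each sample}{
Compute the target $x$\;
Fold $x$ into $t$ if $\alpha\le1$; otherwise set $t=x$\;
Apply dropout to $a=U^{\mathsf T}t$ and transmit the survivors\;
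Server computes $\hat t$ by \eqref{decode}\;
Server unfolds $\hat t$ by \eqref{unfold} if $\alpha\le1$; otherwise it outputs $\hat t$\;
}
\end{algorithm}

\section{Performance Analysis}
This section quantifies the effect of the dropout probability, the split-layer width and the server depth on the loss. We write $h$ for differential entropy in nats and $\|Z\|_{L^s}=(\E|Z|^s)^{1/s}$.

\begin{assumption}[Continuous targets]\label{as1}
The target has a density, and $h(x)\ge-\eta d$ for a constant $\eta\ge0$.
\end{assumption}

\begin{assumption}[Realizability]\label{as2}
The target is a measurable function of the client's sample.
\end{assumption}

The lower bounds use only Assumption~\ref{as1}, which holds, for example, if the density is at most $e^{\eta d}$. The upper bounds use only Assumption~\ref{as2}. Throughout,
\begin{equation}
C=4\max\{r,\,90e^{\eta}\}.
\end{equation}

\begin{lemma}[Change of dropout probability]\label{transfer}
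Let $p\le p'<1$. For every server of degree $M$ with output $\hat x$ at probability $p$, there is a server with output $\hat x'$ at probability $p'$ such that, for all fixed $x$ and $a$,
\begin{equation}\label{transfereq}
\E_{p'}\|\hat x'-x\|^2\le\Big(\frac{\omega(p')}{\omega(p)}\Big)^{M}\E_{p}\|\hat x-x\|^2 .
\end{equation}
For each mask, $\hat x'$ is a polynomial of degree at most $M$ in the surviving activations.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}[Insufficient traffic]\label{starved}
Let Assumption~\ref{as1} hold and let $\alpha<1$. If, for each mask, the output is a polynomial of degree at most $M$ in the surviving activations, then for every client-side model
\begin{equation}\label{starvedeq}
D\ge(CM^{\alpha})^{-2/(1-\alpha)} .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{lemma}[Compensation]\label{linear}
Fix integers $m,\nu\ge1$, and let $d'\to\infty$ with $n/d'\to r'$. Uniformly over $t\in[-1,1]^{d'}$ and $j\le d'$, with expectations over $U$ and $\delta$,
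\begin{align}
\E\|\hat t-t\|^2/d'&\le4(\kappa')^{m-1}+o(1),\label{lin1}\\
\|\hat t_j-t_j\|_{L^{2\nu}}&\le4\sqrt\nu\,(\kappa')^{(m-1)/2}+o(1).\label{lin2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{lemma}[Folding]\label{fold}
Let $t$ be the folded version of a block $x\in[-1,1]^{u+v}$. Suppose that a random vector $\hat t$ satisfies $\nu^2\|\hat t_j-t_j\|_{L^{2\nu}}\le\zeta\le1$ for all $j\le u$. Then, for all $i\le u+v$,
\begin{equation}
\|\varphi_i(\hat t)-x_i\|_{L^2}\le\beta^u+4\zeta .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions~\ref{as1} and~\ref{as2} hold. For $r>1$, put
\begin{equation}
\Delta_M=4\sqrt{\frac{rM\ln(CM)}{r-1}}+4\ln(CM).
\end{equation}
\begin{enumerate}
\item[(a)] If $\alpha>1$, then for all $M\ge1$,
\begin{equation}
\kappa^Me^{-\Delta_M}\le\Dl(M)\le\Du(M)\le4\kappa^{M-1}.
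\end{equation}
\item[(b)] If $\alpha=1$, then for all large $M$,
\begin{equation}
e^{-\Delta_M}\le\Dl(M)\le\Du(M)\le e^{-\sqrt M/12}.
\end{equation}
\item[(c)] If $\alpha<1$, then as $M\to\infty$,
\begin{equation}
\begin{aligned}
\Dl(M)&\ge C^{-2/(1-\alpha)}M^{-2\alpha/(1-\alpha)},\\
\Du(M)&\le M^{-2\alpha/(1-\alpha)+o(1)} .
\end{aligned}
\end{equation}
\end{enumerate}
All three lower bounds hold for every $M\ge1$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{corollary}\label{depth}
Let $L_s(\varepsilon)$ be the least number of bilinear layers with $\Du(2^{L_s})\le\varepsilon$. As $\varepsilon\to0$,
\begin{equation}
L_s(\varepsilon)=
\begin{cases}
\big\lceil\log_2\frac{\ln(1/\varepsilon)}{\ln(1/\kappa)}+o(1)\big\rceil,&\alpha>1,\\[3pt]
(2+o(1))\log_2\ln(1/\varepsilon),&\alpha=1,\\[3pt]
\big(\frac{1-\alpha}{2\alpha}+o(1)\big)\log_2(1/\varepsilon),&\alpha<1.
\end{cases}
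\end{equation}
\end{corollary}
\begin{proof}
Since $\Delta_M=O(\sqrt{M\ln M})$, Theorem~\ref{main} shows that the least sufficient degree is $(1+o(1))\ln\varepsilon/\ln\kappa$, $(\ln(1/\varepsilon))^{2+o(1)}$ and $\varepsilon^{-(1-\alpha)/(2\alpha)+o(1)}$, respectively. Take binary logarithms and round up.
\end{proof}

\begin{remark}
For $\alpha>1$, Theorem~\ref{main} separates the two explanations offered in \cite{source}:
\begin{equation}\label{law}
\ln\frac1{\Du}\sim
\underbrace{2^{L-L_c}}_{\text{server depth}}
\Big[\underbrace{\ln(r-1)}_{\text{redundancy}}-\underbrace{\ln\frac p{1-p}}_{\text{dropout}}\Big].
\end{equation}
To leading order, one more server layer squares the loss, and no amount of client-side computation improves the exponent. For $\kappa_0\in(0,1)$, a loss of at most $\kappa_0^{M+o(M)}$ is attainable exactly when $p/(1-p)\le(r-1)\kappa_0$. The least traffic is then $r/(1+(r-1)\kappa_0)$, which is below $1/\kappa_0$ however wide the split layer is. The lower bounds hold at every parameter value, and hence for every optimizer, pruning schedule and aggregation interval.
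\end{remark}

\begin{remark}
The server need not be told the mask. Let the client add a constant $b$ to each activation, so that the server can form $w_i=\delta_i(a_i+b)$. In Algorithm 1 the $a_i$ are bounded for each $d$. Hence $w_i/b\to\delta_i$ and $w_i(w_i-b)/b\to\delta_ia_i$ uniformly as $b\to\infty$. Since \eqref{decode} is linear in the products $\delta_ia_i$, these substitutions raise its degree only from $m$ to $m+1$. The three exponents are unchanged.
\end{remark}

\begin{remark}
For $\alpha>1$, the scheme needs only polynomial width. By pairwise products, $O(Md^3)$ units in layer $i$ provide $H^j$ and $H^{j-1}U\tilde a$ for all $j\le\min\{2^i,M\}$. It also tolerates dithered quantization. Independent zero-mean noise of variance $\sigma^2$ on each $a_i$ adds $\sigma^2\E\operatorname{tr}(HQ(H)^2)/d$ to the loss. This is at most $9\sigma^2/\lambda_-+o(1)$, because $|P|\le2$ on the limiting spectrum of $H$ (Appendix C).
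\end{remark}

The same threshold appears for ReLU servers. We say that such a server has \emph{width factor} $W$ if each of its $L_s$ hidden layers has at most $Wd$ units, where $W\ge r$ is an integer. Its output layer is affine.

\begin{theorem}\label{relu}
Let Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{enumerate}
\item[(a)] If $\alpha<1$, every client-side model and every ReLU server of width factor $W$ satisfy
\begin{equation}
D\ge C^{-2/(1-\alpha)}(8eW/\alpha)^{-2\alpha L_s/(1-\alpha)} .
\end{equation}
\item[(b)] If $\alpha>1$, there is $W=W(p,r)$ such that, for every $L_s\ge1$ and all large $d$, activations linear in $x$ and a ReLU server of width factor $W$ achieve $D\le\exp(-2^{L_s-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

\section{Numerical Results}
Table~\ref{tab} evaluates the formulas of Theorem~\ref{main}; it does not report training experiments. Its last column gives a bilinear depth that suffices for $\Du\le10^{-4}$ by Theorem~\ref{main}(a).

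At redundancy $r=8$, raising $p$ from $0.3$ to $0.7$ adds one layer to this depth. At $r=4$ it adds three. At $r=2$, the same change crosses the threshold, and exponential decay in $M$ becomes cubic decay. A shallow split layer typically has both a larger $r$ and a larger $L_s$, so the formulas agree qualitatively with the ordering observed in \cite{source}.

\begin{table}[t]
\centering
\caption{Decay of the optimal loss with the server degree $M$, with lower-order terms in the exponents omitted}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$r$ & $p$ & $\alpha$ & Optimal loss & Sufficient depth\\
\midrule
8 & 0.3 & 5.6 & $(3/49)^M$ & 3\\
8 & 0.7 & 2.4 & $(1/3)^M$ & 4\\
4 & 0.3 & 2.8 & $(1/7)^M$ & 3\\
4 & 0.7 & 1.2 & $(7/9)^M$ & 6\\
2 & 0.3 & 1.4 & $(3/7)^M$ & 4\\
2 & 0.5 & 1.0 & $\exp(-M^{1/2})$ & --\\
2 & 0.7 & 0.6 & $M^{-3}$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
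We determined the rate at which a polynomial server can compensate for activation dropout when the client-side model is unrestricted. The optimal loss decays exponentially in the degree above the traffic threshold, as a stretched exponential at the threshold, and as a power below it. The results concern the best loss attainable from one transmission, and do not assert that gradient training finds it. At the threshold, our bounds on $\ln(1/D)$ differ by a factor of order $\sqrt{\ln M}$. For ReLU servers above the threshold, we proved only an upper bound.

\appendix

\subsection{Proof of Lemma 1}
Consider a monomial of $g$, and let $S$ be the set of indices $i$ for which it contains $\tilde a_i$ or $\delta_i$. Then $|S|\le M$. Since $\delta_i^2=\delta_i$, it equals $\prod_{i\in S}\delta_i$ times a monomial in $a_S=(a_i)_{i\in S}$. Collecting terms gives
\begin{equation}\label{expand}
\hat x=\sum_{|S|\le M}g_S(a_S)\prod_{i\in S}\frac{\delta_i}{1-p},
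\end{equation}
where each $g_S$ is a polynomial map of degree at most $M$. For a mask $\delta'$ with dropout probability $p'$, keep the same maps $g_S$ and define
\begin{equation}
\hat x'=\sum_{|S|\le M}g_S(a_S)\prod_{i\in S}\frac{\delta_i'}{1-p'} .
\end{equation}
A term vanishes unless all of $a_S$ survives. Thus, for each mask, $\hat x'$ is a polynomial of degree at most $M$ in the survivors.

Write $\delta_i/(1-p)=1+\xi_i$. The $\xi_i$ are independent with mean $0$ and variance $\omega(p)$. Expanding \eqref{expand} yields
\begin{equation}
\hat x-x=\sum_{|A|\le M}c_A\prod_{i\in A}\xi_i,
\end{equation}
where $c_A=\sum_{S\supseteq A}g_S(a_S)-x\,\mathbf 1\{A=\emptyset\}$. The expansion of $\hat x'-x$ in the variables $\delta_i'/(1-p')-1$ has the same coefficients. By orthogonality,
\begin{align}
\E_p\|\hat x-x\|^2&=\sum_{|A|\le M}\|c_A\|^2\omega(p)^{|A|},\\
\E_{p'}\|\hat x'-x\|^2&=\sum_{|A|\le M}\|c_A\|^2\omega(p')^{|A|}.
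\end{align}
Since $\omega(p')\ge\omega(p)$, termwise comparison gives \eqref{transfereq}.

\subsection{Proof of Lemma 2}
We use Warren's theorem \cite{warren} in the form given in \cite{goldberg}. If $N\ge s\ge1$, then $N$ real polynomials of degree at most $M$ in $s$ variables realize at most
\begin{equation}\label{warreneq}
(8eMN/s)^s
\end{equation}
sign patterns in $\{-,0,+\}^N$.

Assume $D<\infty$, and let $J\ge r$ be an integer. Divide $[-1,1]$ into $J$ equal intervals. Clip each coordinate of $\hat x$ to $[-1,1]$ and replace it by the midpoint of its interval. Call the result $y$. Clipping does not increase the distance to $x$, so
\begin{equation}\label{round}
\big(\E\|y-x\|^2/d\big)^{1/2}\le\sqrt D+1/J .
\end{equation}

Fix a mask with $s$ survivors. The vector $y$ is determined by comparing each coordinate of $\hat x$ with the $J$ right endpoints. These comparisons are the signs of $dJ\ge n\ge s$ polynomials in the survivors. By \eqref{warreneq}, $y$ takes at most $(8eMdJ/s)^s$ values, read as $1$ if $s=0$.

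The function $s\mapsto s\ln(8eMdJ/s)$ is concave and increasing on $[0,dJ]$, and $\E s\le\alpha d$. Since $x$ is independent of $\delta$, the mutual information satisfies
\begin{align}
I(x;y,\delta)=I(x;y\mid\delta)&\le\alpha d\ln(8eMJ/\alpha)\label{count}\\
&\le d\,[\alpha\ln(MJ)+\ln(8e)],\nonumber
\end{align}
where the last step holds because $\alpha\ln(8e/\alpha)$ increases on $(0,1]$. On the other hand,
\begin{align}
I(x;y,\delta)&\ge h(x)-h(x-y)\nonumber\\
&\ge-\eta d-d\ln\big(\sqrt{2\pi e}\,(\sqrt D+1/J)\big),
\end{align}
by Assumption~\ref{as1}, the Gaussian maximum-entropy bound and \eqref{round}. As $8e\sqrt{2\pi e}<90$, the two estimates give
\begin{equation}
\sqrt D+\frac1J\ge\frac{4}{C(MJ)^{\alpha}} .
\end{equation}

Take $J=\lceil J_0\rceil$, where $J_0=(CM^\alpha/2)^{1/(1-\alpha)}\ge\max\{r,1\}$. The right side is then at least $2/J$. Therefore
\begin{equation}
\sqrt D\ge\frac1J\ge\frac1{2J_0}\ge(CM^\alpha)^{-1/(1-\alpha)} .
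\end{equation}

\subsection{Proof of Lemma 3}
The fraction of survivors tends to $1-p>1/r'$ in probability. Conditioning on the mask, we apply Wachter's theorem \cite{wachter}, in the parametrization of \cite{kunisky}. It states that the empirical eigenvalue distribution of $H$ converges weakly, in probability, to a deterministic law supported in $[\lambda_-,\lambda_+]\cup\{1\}$.

By \eqref{edges},
\begin{equation}
\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}=\frac{(\kappa')^{1/2}+(\kappa')^{-1/2}}2 .
\end{equation}
Since $T_j((z+z^{-1})/2)=(z^j+z^{-j})/2$, the denominator in \eqref{cheb} is at least $(\kappa')^{-(m-1)/2}/2$. Also, $P(1)=0$. Hence on the limiting support
\begin{equation}
|P|\le\tau:=2(\kappa')^{(m-1)/2}.
\end{equation}

The case $t=0$ is trivial. Otherwise, put $f=P(H)t=t-\hat t$ and $Z=\|f\|^2/\|t\|^2$. The law of $H$ is invariant under orthogonal conjugation. Thus $Z$ has the law of $w^{\mathsf T}P(H)^2w$, where $w$ is an independent uniform unit vector. This law does not depend on $t$.

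As $0\preceq H\preceq I$, the quadratic form is bounded by $\max_{[0,1]}P^2$. Given $H$, it has mean $\operatorname{tr}P(H)^2/d'$ and variance $O(1/d')$. It therefore converges in probability to a constant that is at most $\tau^2$. By boundedness,
\begin{equation}\label{moments}
\limsup_{d'\to\infty}\E Z^\nu\le\tau^{2\nu}\quad\text{for every }\nu\ge1.
\end{equation}
Taking $\nu=1$ and using $\|t\|^2\le d'$ proves \eqref{lin1}.

For \eqref{lin2}, write $f=ct+f^\perp$ with $f^\perp\perp t$. Then $|c|\le\sqrt Z$ and $\|f^\perp\|\le\sqrt{d'Z}$. By invariance under orthogonal maps that fix $t$, the vector $f^\perp$ has the law of $\|f^\perp\|\,w'$, where $w'$ is an independent uniform unit vector in $t^\perp$. The moment formula for the sphere gives
\begin{equation}
\E(w_j')^{2\nu}\le\frac{(2\nu-1)!!}{(d'-1)^\nu}\le\Big(\frac{\nu}{d'-1}\Big)^{\nu}.
\end{equation}
With $|t_j|\le1$ and \eqref{moments}, we obtain
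\begin{equation}
\|f_j\|_{L^{2\nu}}\le(1+\sqrt\nu)\tau+o(1)\le2\sqrt\nu\,\tau+o(1).
\end{equation}

\subsection{Proof of Lemma 4}
The solutions of $T_\mu(t)=\cos\theta$ include $\cos((\theta+2\pi l)/\mu)$ for every integer $l$. These angles have spacing $2\pi/\mu$, and the cosine is $1$-Lipschitz. Hence every point of $[-1,1]$ is within $\beta$ of a solution. By \eqref{residual} and induction on $j$, all $z_{j,i}$ lie in $[-1,1]$.

By construction, $T_{\mu^{v-i}}(t_j)=t_{j,i}$ for $0\le i\le v$. Thus $\varphi_j(t)=x_j$ for $j\le u$. Telescoping \eqref{residual} gives
\begin{equation}
x_{u+i}-\varphi_{u+i}(t)=\beta^uz_{u+1,i}.
\end{equation}
So every coordinate of $\varphi(t)-x$ is at most $\beta^u$ in absolute value.

Let $T$ be a Chebyshev polynomial of degree at most $\nu$. Repeated use of Markov's inequality for polynomials gives $|T^{(l)}|\le\nu^{2l}$ on $[-1,1]$. The Taylor expansion at $t_j\in[-1,1]$ is finite, so
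\begin{align}
\|T(\hat t_j)-T(t_j)\|_{L^2}
&\le\sum_{l=1}^{\nu}\frac{\nu^{2l}}{l!}\|\hat t_j-t_j\|_{L^{2l}}^{l}\nonumber\\
&\le e^\zeta-1\le2\zeta .
\end{align}
Each coordinate of $\varphi$ combines such polynomials with nonnegative coefficients whose sum is at most $1/(1-\beta)\le2$. The triangle inequality completes the proof.

\subsection{Proof of Theorem 1}
\emph{Lower bounds.} For $\alpha<1$, apply Lemma~\ref{starved}.

Let $\alpha\ge1$, so that $r>1$. For $\gamma\in(0,1/2]$, define $p'>p$ by $(1-p')r=1-\gamma$. Then
\begin{equation}\label{odds}
\frac{\omega(p')}{r-1}=1+\frac{\gamma r}{(r-1)(1-\gamma)}\le\exp\Big(\frac{2\gamma r}{r-1}\Big).
\end{equation}
Take any client-side model and any server of degree $M$, with loss $D$. Keep the client, and let $D'$ be the loss at probability $p'$ of the server from Lemma~\ref{transfer}. With $A=rM/(r-1)$ and $B=\ln(CM)$, we have
\begin{align}
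D&\overset{(a)}{\ge}\Big(\frac{\omega(p)}{\omega(p')}\Big)^MD'
\overset{(b)}{\ge}\kappa^Me^{-2\gamma A}D'\nonumber\\
&\overset{(c)}{\ge}\kappa^M\exp(-2\gamma A-2B/\gamma),
\end{align}
where (a) averages \eqref{transfereq} over $(x,a)$, (b) uses \eqref{odds}, and (c) is Lemma~\ref{starved} at traffic $1-\gamma$.

Choose $\gamma=\min\{1/2,\sqrt{B/A}\}$. If $A\ge4B$, then $2\gamma A+2B/\gamma=4\sqrt{AB}$. Otherwise it equals $A+4B\le2\sqrt{AB}+4B$. In both cases it is at most $\Delta_M$. This proves the lower bounds in (a) and (b).

\emph{Upper bounds.} Lemmas~\ref{linear} and~\ref{fold} hold uniformly in $x$, so we may average them over the target distribution. For each $d$, some fixed $U$ does at least as well as the average over $U$.

For $\alpha>1$, use no folding and take $m=M$ in \eqref{lin1}. This proves (a).

With folding, \eqref{lin2} and Lemma~\ref{fold} give
\begin{equation}\label{combined}
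\sqrt{\Du(M)}\le(\pi/\mu)^u+16\nu^{5/2}(\kappa')^{(m-1)/2},
\end{equation}
provided that $m\nu\le M$ and $4\nu^{5/2}(\kappa')^{(m-1)/2}<1$. Here $u,v,\mu,m$ stay fixed while $d\to\infty$.

For $\alpha=1$, take $v=1$, $\mu=\nu=8$, $u=\lceil\sqrt M\rceil$ and $m=\lfloor M/8\rfloor$. Then $(1-p)r'=1+1/u$, and
\begin{equation}
\kappa'=\frac{p}{p+1/u}\le\frac1{1+1/u}\le2^{-1/u}.
\end{equation}
For large $M$, \eqref{combined} applies and gives $\Du(M)\le2^{-(1/8-o(1))\sqrt M}$. Since $(\ln2)/8>1/12$, this proves (b).

For $\alpha<1$, fix $u,v$ with $u/(u+v)<\alpha$. Then $(1-p)r'>1$, and $\kappa'<1$ does not depend on $M$. Take $m=\lceil c\ln M\rceil$ and $\mu=\lfloor(M/m)^{1/v}\rfloor$, so that $m\nu\le M$ and $\mu\ge8$ for large $M$. If the constant $c$ is large enough, the second term of \eqref{combined} is $O(M^{-u/v})$. The first is $O((M/\ln M)^{-u/v})$. Hence
\begin{equation}
\limsup_{M\to\infty}\frac{\ln\Du(M)}{\ln M}\le-\frac{2u}v .
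\end{equation}
Letting $u/v$ increase to $\alpha/(1-\alpha)$ proves (c).

\subsection{Proof of Theorem 2}
\emph{Part (a).} Fix a mask with $s$ survivors, and count sign patterns layer by layer as in \cite{bartlett}. Once the signs in all earlier layers are fixed, the pre-activations of the next layer are affine in the survivors. The same holds for the outputs. By \eqref{warreneq}, the rounded output $y$ of Appendix B takes at most
\begin{equation}
(8eWd/s)^{sL_s}\,(8edJ/s)^s
\end{equation}
values. The same use of concavity gives \eqref{count} with $M$ replaced by $(8eW/\alpha)^{L_s}$. The rest of Appendix B applies unchanged.

\emph{Part (b).} Choose a rational $R\in(1/r,1-p)$ and an integer $b_0\ge2$ with $R(1-1/b_0)>1/r$. Choose integers $d_0,n_0$ with $d_0/n_0=R$. Let $\varepsilon_0$ be the probability that fewer than $d_0$ of $n_0$ activations survive. By the law of large numbers, we can take $n_0$ so large that $4b_0\varepsilon_0\le1/e$. These choices depend only on $p$ and $r$.

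Put $\ell=L_s-1$ and $b_i=2^ib_0$. Place the coordinates of $x$ in arrays of shape $(b_1-1)\times\dots\times(b_\ell-1)$. Extend each array linearly to shape $b_1\times\dots\times b_\ell$ so that every axis-parallel line sums to zero. For $\ell=0$, an array is a single entry.

Group the arrays into sets of $d_0$. In each set, encode the $d_0$ entries at each position into $n_0$ activations by a real Vandermonde matrix, so that any $d_0$ of them determine the entries. The overall rate is
\begin{equation}
R\prod_{i=1}^{\ell}(1-1/b_i)\ge R(1-1/b_0)>1/r.
\end{equation}
Thus at most $n$ activations are needed for large $d$, including padding.

For each entry, the server keeps a flag $e_j$, equal to $1$ if the entry is missing and $0$ otherwise. It also keeps a value $y_j$, equal to $0$ if the entry is missing and correct otherwise. All values are bounded. For $|z|\le G$ and an integer $c\ge0$, ReLU units can compute
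\begin{equation}\label{gate}
z\,\mathbf 1\{c=0\}=(z-Gc)_+-(-z-Gc)_+ .
\end{equation}

The first layer decodes the Vandermonde blocks. For each of the at most $2^{n_0}$ decodable masks of a block, it applies \eqref{gate} to the corresponding linear decoder and to the constant $1$. Here $c$ is the Hamming distance to that mask, which is affine in $\delta$. All values and flags are affine functions of these units. Within one array, the entries are now missing independently with probability $\varepsilon_0$.

Layer $i+1$ processes the lines in direction $i$. Let $c_j$ be the sum of the flags of the other entries on the line through $j$. The update is
\begin{equation}
y_j\leftarrow y_j-\mathbf 1\{c_j=0\}\sum_{l\in\text{line}}y_l,\quad
e_j\leftarrow e_j-(e_j-c_j)_+ .
\end{equation}
It restores an entry whenever the rest of its line is known. By \eqref{gate}, it uses six units per entry, including three that carry $y_j$ and $e_j$. The width factor is therefore independent of $L_s$.

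Let $\varepsilon_i$ be the probability that an entry is missing after direction $i$. Before that step, the entries of a line in direction $i$ depend on disjoint subarrays, so their flags are independent. Hence $\varepsilon_i\le b_i\varepsilon_{i-1}^2$, that is,
\begin{equation}
4b_i\varepsilon_i\le(4b_{i-1}\varepsilon_{i-1})^2 .
\end{equation}
It follows that $\varepsilon_\ell\le\exp(-2^\ell)$. A missing coordinate of $x$ contributes squared error at most $1$, so $D\le\exp(-2^{L_s-1})$.

\end{document}
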